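# An exact formula for the computational bottleneck in denoising

Claude

*Autonomous unpublished manuscript*

## Abstract

A diffusion sampler for a distribution $\mu$ on $\mathbb R^d$ needs a drift that estimates $x\sim\mu$ from the observation $y_t=tx+W_t$. With unlimited computation, the smallest mean square error is $\mathbb E\|x\|^2$ minus the Fisher information of the law of $y_t$ relative to pure noise. Polynomial-time drifts are believed to do much worse for some $\mu$, and Montanari and Vu showed that this gap can make the sampler fail.

What is the smallest error attainable in polynomial time? We prove that, for every $\mu$ on the unit ball, it is given by the same formula, with the law of $y_t$ replaced by the law of least Fisher information that no efficient test can tell from it. The formula holds up to an arbitrarily small additive error and an arbitrarily small relative change of $t$. It implies a computational logarithmic Sobolev inequality with the optimal constant. We also show that any accurate, efficient likelihood model of the noisy data yields an efficient and nearly Bayes-optimal denoiser, and that any efficient refutation algorithm yields an efficient estimator.

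## 1 Introduction

### 1.1 Background

Let $\mu$ be a probability measure on the unit ball of $\mathbb R^d$. Let $x\sim\mu$, let $W$ be an independent Brownian motion, and set $y_t=tx+W_t$. This process solves

$$
dy_t=m(y_t,t)\,dt+dB_t,\qquad m(y,t)=\mathbb E\{x\mid y_t=y\}.\tag{1}
$$

Diffusion sampling simulates (1) with a denoiser $\hat m$ in place of $m$. The denoiser is trained to minimize its mean square error (MSE), or equivalently to maximize its *gain*

$$
G_t(\hat m)=\mathbb E\|x\|^2-\mathbb E\|\hat m(y_t)-x\|^2 .
$$

Write $P_t$ for the law of $y_t$, and $\gamma_t=\mathsf N(0,tI_d)$. The Fisher information of a law $Q$ relative to pure noise is

$$
I_t(Q)=\mathbb E_Q\Big\|\nabla\log\frac{dQ}{d\gamma_t}\Big\|^2 .
$$

Since $m(\cdot,t)=\nabla\log(dP_t/d\gamma_t)$, the unrestricted optimum is

$$
\max_{\hat m}G_t(\hat m)=\mathbb E\|x\|^2-\mathsf{mmse}(t)=I_t(P_t).\tag{2}
$$

There is an *information-computation gap* if every polynomial-time (polytime) denoiser falls short of (2) by a constant. Montanari and Vu [MV25] traced failures of diffusion sampling to such gaps. Their results take the polytime optimum as an input, supplied by a conjecture for each target. This leaves a basic question.

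> **Q:** For a general $\mu$, what is the best polytime gain, and what does a drift attaining it compute?

One upper bound is easy. The gain of a denoiser can be estimated from noisy data alone, by holding out a small part of the observation. Hence, if $Q$ is computationally indistinguishable from $P_t$, an efficient denoiser cannot gain much more than $I_t(Q)$. Such a $Q$ is called a *quiet* law.

It is not clear that this bound should be tight. Detection is often easier than estimation, so pure noise need not be quiet even when estimation is hard. Finding a better null has proved difficult already for the planted submatrix problem [SW22, BJ23]. Moreover, tightness requires turning an arbitrary efficient test into an efficient estimator with no loss in constants, although a test reports only one bit.

We prove that the bound is always tight.

### 1.2 Summary of results

**1. (Theorem 1, Corollary 3.2) A formula for the polytime optimum.** For every $\mu$, at every signal-to-noise ratio where the polytime error curve is continuous,

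$$
\max_{\hat m\ \text{polytime}}G_t(\hat m)=\min\{I_t(Q):\ Q\text{ is indistinguishable from }P_t\}\tag{3}
$$

asymptotically. Near-optimal polytime denoisers approximate the exact diffusion drift of the minimizing $Q$.

**2. (Theorem 2, Corollary 4.1) A reduction of denoising to testing.** If an efficient statistic witnesses that the Fisher information is at least $v$, then polynomially many calls to it produce a denoiser with gain nearly $v$. In particular, a test with power close to one and false-alarm probability $e^{-D}$ gives gain nearly $2D/t$. This constant is optimal.

**3. (Theorems 3, 4) Likelihoods and certificates.** An efficient unnormalized density within KL divergence $o(t)$ of $P_t$ gives an efficient denoiser with nearly the Bayes error. An algorithm certifying that a set has correlation at most $b$ with standard Gaussian noise gives MSE at most about $b/\sqrt t$ on that set.

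**Roadmap.** Section 2 discusses the setting and earlier work. Section 3 states the formula and applies it to sparse low-rank matrices. Section 4 states the reduction behind it. Section 5 treats likelihoods and certificates. The proofs are in the appendices.

**Notation.** We write $a\ll b$ if $a/b\to0$, and $\zeta$ for a fresh standard Gaussian vector. Appendix A lists the standard facts we use.

## 2 Discussion

**Setting.** Algorithms are randomized and non-uniform. Their *cost* counts arithmetic operations on reals, comparisons, square roots and Gaussian draws. A *statistic of cost $S$ and range $M$* is a function $f(y)=\mathbb E\,F(y)$, where $F$ is an algorithm of cost at most $S$ with outputs in $[-M,M]$. No continuity is assumed. The prior need not be symmetric or efficiently samplable.

Two laws are *$(S,\varepsilon)$-indistinguishable* if the means of every statistic of cost $S$ and range $1$ differ by at most $\varepsilon$. Two sequences of laws are *computationally indistinguishable* if, for each $k$, they are $(d^k,d^{-k})$-indistinguishable for all large $d$.

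**Limitations.** Our results are reductions, and do not establish that a gap exists for a particular prior. In Theorems 1 and 2 the degree of the polynomial cost grows rapidly as the slack $\delta$ decreases. The reductions in Theorems 3 and 4 are uniform and have fixed degree. We do not claim that the law $Q$ is efficiently samplable, or that it is the law of $tx'+W_t$ with $x'$ independent of the noise.

**Further related work.** The reduction in [MV25, Theorem 2] obtains an estimator from a sampler whose whole trajectory is accurate in KL divergence. Ours start from a scalar function at one noise level.

Hardness of testing has been used as evidence for hardness of recovery in [BJ23, KVWX23, Li26]. That is the easy direction of (3). Nagda and Wein [NW26] amplify weak tests to strong tests in Gaussian models.

Formula (3) is related to the hard-core lemma [Imp95] and to the characterization of conditional pseudoentropy in [VZ12]. Our minimax step follows [Imp95, BSW03]. The characterization in [VZ12] concerns a short label, whose conditional law can be normalized by enumeration. Here the entire law of a high-dimensional vector must change, and the chain rule for pseudoentropy fails in general [KPW13]. Distinguishers are used to improve next-token predictors in [AGK22, CV25].

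Lemma B.1 is an identity of Jarzynski type [Jar97, VJ08]. Extracting information from dynamics that have not mixed is the theme of [LMR+24]. Conditioning an energy model on a noisier observation is the device of [GSP+21].

Without computational limits, KL divergence is linked to denoising error by [Ver10]. Denoisers built from lossy compressors are analyzed in [SOW25].

The bound in Theorem 4 is of the kind familiar for convex relaxations; see [CJ13]. Its proof adapts the potential method of online learning [RSS12], and resembles the tampering algorithms of [EMM20]. Refutation is known to imply supervised learning with a polynomial loss in sample size [Vad17, KL18].

## 3 The optimal polytime denoising error

### 3.1 General result

Our main result produces an efficient denoiser together with a quiet law that matches it.

**Theorem 1.** *For every $\delta\in(0,1]$ there is $C=C(\delta)$ with the following property. Let $\mu$ be supported on the unit ball of $\mathbb R^d$, and let $t\ge1$, $S\ge1$ and $\varepsilon\in(0,1/2]$. There exist a law $Q$ and a denoiser $\hat m_*$ such that:*

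- **Q1.** *$Q$ is $(S,\varepsilon)$-indistinguishable from $P_t$, and $I_t(Q)\le1$.*
- **Q2.** *$\hat m_*$ has cost at most $S(dt/\varepsilon)^C$.*
- **Q3.** *$G_{(1+\delta)t}(\hat m_*)\ge I_t(Q)-\delta$.*

For the converse, join the origin to a point drawn from $Q$ by a Brownian bridge on $[0,t]$. Let $Q_s$ be the law at time $s$. This process is a diffusion with drift $m_Q(\cdot,s)=\nabla\log(dQ_s/d\gamma_s)$.

**Proposition 3.1.** *There is an absolute constant $C$ such that the following holds. Let $t\ge1$, $\delta\in(0,1)$ and $u=(1-\delta)t$. Let $\hat m$ have cost $S$ and take values in the unit ball. If $I_t(Q)\le1$ and $Q$ is $(S+Cd,\varepsilon)$-indistinguishable from $P_t$, then*

$$
G_u(\hat m)+\mathbb E_{z\sim Q_u}\|\hat m(z)-m_Q(z,u)\|^2\le I_t(Q)+C\sqrt{\varepsilon d/\delta}.\tag{4}
$$

Together, Q3 and (4) answer both parts of our question. No denoiser covered by the proposition does appreciably better than $\hat m_*$. Every one that does nearly as well is close in $L^2(Q_u)$ to the exact drift of $Q$.

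To state (3) precisely, consider priors $\mu_d$ and times $1\ll t=t_d\le d^{O(1)}$. For $\lambda>0$ define

$$
\begin{aligned}
\mathsf{mmse}_{\rm poly}(\lambda)&=\inf_{\hat m}\ \limsup_{d\to\infty}\ \mathbb E\|\hat m(y_{\lambda t})-x\|^2,\\
\mathsf{mmse}_{\rm quiet}(\lambda)&=\sup_{Q}\ \limsup_{d\to\infty}\ \big\{\mathbb E\|x\|^2-I_{\lambda t}(Q)\big\}.
\end{aligned}
$$

The infimum is over sequences of denoisers of polynomial cost. The supremum is over sequences of laws computationally indistinguishable from $P_{\lambda t}$.

**Corollary 3.2.** *The function $\mathsf{mmse}_{\rm poly}$ is nonincreasing, and for every $\lambda>0$,*

$$
\mathsf{mmse}_{\rm poly}(\lambda+)\le\mathsf{mmse}_{\rm quiet}(\lambda)\le\mathsf{mmse}_{\rm poly}(\lambda-).
$$

*In particular, the two functions agree outside a countable set.*

These three statements are proved in Appendix D.

### 3.2 Example: sparse low-rank matrices

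Let $B_{n,k}$ be the set of vectors in $\{0,\pm k^{-1/2}\}^n$ with $k$ nonzero entries. Let $x=uu^{\mathsf T}$, where $u$ is uniform on $B_{n,k}$ and $\sqrt n\ll k\ll n$. Conjecture 3.1 of [MV25] asserts, for large enough $k$ in this range, that polytime denoisers have gain $o(1)$ when $t\le(1-\delta)n/2$. We read the conjecture in the non-uniform model.

**Corollary 3.3.** *For a given sequence $k=k_n$, the conjecture is equivalent to the following statement. For every fixed $\delta\in(0,1)$ and $t=(1-\delta)n/2$, the law $P_t$ is computationally indistinguishable from a law $Q$ with $I_t(Q)=o(1)$.*

*Such a $Q$ is the law of $W_t+ta$ for a random matrix $a$, possibly depending on the noise, with $\mathbb E\|a\|^2=o(1)$.*

The proof uses nothing specific to this prior. Thus a quiet null close to pure noise exists whenever estimation is hard, even if testing against pure noise is easy.

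**Remark.** The formula also describes what goes wrong for the sampler. Take $t=(1+\delta)n/2$ and fix $c<1$. The test constructed for [MV25, Corollary 3.2] accepts $P_t$ with high probability. It accepts $y$ only if $\langle v,yv\rangle\ge ct$ for some $v\in B_{n,k}$, an event of $\gamma_t$-probability at most $e^{-c^2t/2+o(n)}$.

Every quiet law at this time therefore has $\mathsf{KL}(Q\|\gamma_t)\ge(1-o(1))t/2$. If also $I_t(Q)\le1$, then (F2) in Appendix A forces $I_s(Q_s)=1-o(1)$ for all $s\le t$ of order $n$. Under the conjecture, the minimizers of (3) below the threshold have Fisher information $o(1)$. So the minimizers on the two sides cannot be marginals of one such diffusion.

## 4 Reduction of denoising to testing

For a bounded function $\phi$, set

$$
\Lambda_t(\phi)=\sup_Q\{\mathbb E_Q\phi-I_t(Q)\}.
$$

This is the principal eigenvalue of a Schrödinger operator [DV75]. By definition, $I_t(P_t)\ge\mathbb E\phi(y_t)-\Lambda_t(\phi)$. Thus every statistic witnesses that a denoiser with a certain gain exists. The next theorem constructs such a denoiser from the statistic.

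**Theorem 2.** *For every $\delta\in(0,1]$ there is $C=C(\delta)$ with the following property. Let $\mu$ be supported on the unit ball, let $t\ge1$, and let $\phi$ be a statistic of cost $S$ and range $M\ge2$. There is a denoiser $\hat m$ of cost at most $S(dtM)^C$ such that*

$$
G_{(1+\delta)t}(\hat m)\ge\mathbb E\phi(y_t)-\Lambda_t(\phi)-\delta .
$$

The denoiser uses $\phi$ as a black box. It depends on $\mu$ only through finitely many scalars, whose number depends only on $\delta$.

The proof is in Appendices B and C. Differentiating a smoothed version of $\phi$ does not suffice, since $\phi$ may be constant near the data. We instead gradually replace part of the observation by fresh noise, while a force keeps a statistic high. An exact identity shows that this force has small energy unless it is correlated with the error of the current denoiser.

Each round therefore improves the denoiser or produces a statistic with more evidence against pure noise. The total evidence is bounded. After a constant number of rounds, the denoiser must have reached the stated gain.

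**Corollary 4.1.** *Fix $\delta\in(0,1]$ and let $t\ge1$. In each case below, there is a denoiser at time $(1+\delta)t$ with the stated gain. Its cost is polynomial in $d$, $t$, and the cost and range of the given statistic or test.*

*(a) A statistic $f$ gives gain at least*

$$
\frac2t\Big(\mathbb Ef(y_t)-\log\mathbb Ee^{f(W_t)}\Big)-\delta .
$$

*(b) A test accepting $y_t$ with probability $p$, and $W_t$ with probability at most $e^{-D}$, where $0\le D\le t$, gives gain at least $2(pD-\log2)/t-\delta$.*

*(c) Let $c\in(0,1]$. Suppose a deterministic test accepts $y_t$ with probability $p$. Suppose also that, with probability at least $1/2$, it rejects $W_t+a$ for all $\|a\|\le ct$. It gives gain at least $pc^2-2/t-\delta$.*

*Proof.* By (F2), $\mathsf{KL}(Q\|\gamma_t)\le tI_t(Q)/2$. Hence (F1) gives $\Lambda_t(2f/t)\le(2/t)\log\mathbb Ee^{f(W_t)}$, and (a) follows from Theorem 2. For (b), let $f$ be $D$ times the acceptance probability, so that $\mathbb Ee^{f(W_t)}\le2$. In (c), Gaussian isoperimetry bounds the false-alarm probability by $e^{-c^2t/2}$. ∎

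Part (a) is a computational form of the Gaussian logarithmic Sobolev inequality. Its constant is already optimal when $\mu$ is a point mass.

Part (c) applies to the robust tests in Assumption 2 of [MV25]. If that assumption holds with radius $c\,t_{\rm alg}$ and $1\ll t_{\rm alg}\le d^{O(1)}$, then gain arbitrarily close to $c^2$ is achievable in polynomial time just above $t_{\rm alg}$.

## 5 Likelihood models and certificates yield denoisers

One might try to avoid a gap by learning the density of the noisy data instead of its score. For a statistic $f$, let $\pi_f$ be the probability measure proportional to $e^f\gamma_t$. We do not require that $\pi_f$ can be normalized or sampled efficiently.

**Theorem 3.** *Let $0<h<t<T$ and $\varepsilon>0$, and let $f$ have cost $S$ and range $M$. There is a denoiser of cost $S\cdot\mathrm{poly}(d,M,T,1/h,1/(T-t),1/\varepsilon)$ such that, simultaneously for all $\mu$ on the unit ball,*

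$$
\mathbb E\|\hat m(y_T)-x\|^2\le\mathsf{mmse}(t-h)+\frac2h\,\mathsf{KL}(P_t\|\pi_f)+\frac h{T-t}+\varepsilon .
$$

For example, let $1\le t\le d^{O(1)}$ and fix $g,\delta\in(0,1)$. Suppose every polytime denoiser at time $(1+\delta)t$ has MSE at least $\mathsf{mmse}((1-\delta)t)+g$. Taking $h=g\delta t/4$ and $\varepsilon=g/4$ shows that every $f$ of polynomial cost and range has

$$
\mathsf{KL}(P_t\|\pi_f)\ge g^2\delta t/16 .
$$

Thus the bottleneck extends to all efficient likelihood models of the noisy data.

The range restriction is mild. If $e^f$ is a probability density relative to $\gamma_t$, Cauchy–Schwarz gives $\mathbb P(f(y_t)>r)\le e^{(t-r)/2}$. Clipping $f$ to $[-M,M]$ then increases the divergence by at most $3e^{(t-M)/2}$.

Our last result concerns algorithms that are only required to succeed on pure noise.

**Theorem 4.** *Let $\mathcal X$ be a subset of the unit ball, and let $b\ge0$, $t\ge1$ and $p\in(0,1]$. Let $\mathsf C$ be a $\{0,1\}$-valued algorithm of cost $S$ such that*

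$$
\mathsf C(w)=1\ \Longrightarrow\ \sup_{x\in\mathcal X}\langle x,w\rangle\le b,\qquad\qquad\mathbb P(\mathsf C(\zeta)=1)\ge1-p .
$$

*There is a denoiser of cost $S\cdot\mathrm{poly}(d,t,1/p)$ such that*

$$
\sup_{x\in\mathcal X}\mathbb E\|\hat m(tx+W_t)-x\|^2\le b/\sqrt t+10\sqrt p .
$$

For unit vectors, recovery thus begins as soon as the signal strength $\sqrt t$ exceeds the certified bound. For instance, the conjecture in Section 3.2 rules out efficiently certifying, with high probability, that $\max_{u\in B_{n,k}}\langle u,\zeta u\rangle\le(1-\delta)\sqrt{n/2}$ for a standard Gaussian matrix $\zeta$.

The proofs are in Appendices E and F.

## Appendix A. Notation and standard facts

Formally, $I_t(Q)=4\int\|\nabla\sqrt{dQ/d\gamma_t}\|^2d\gamma_t$. It is infinite unless the square root belongs to the Sobolev space $W^{1,2}(\gamma_t)$.

**(F1) Gibbs variational principle.** We have $\mathbb E_Qf\le\mathsf{KL}(Q\|\nu)+\log\mathbb E_\nu e^f$. For bounded $f$, equality holds at $Q\propto e^f\nu$. Taking $f$ linear gives

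$$
\|\mathbb E_Qw-b\|^2\le2v\,\mathsf{KL}\big(Q\,\|\,\mathsf N(b,vI_d)\big).\tag{5}
$$

**(F2) The Föllmer process** (see [Leh13]). Let $\mathsf{KL}(Q\|\gamma_T)<\infty$. Draw $z_T\sim Q$ and join it to the origin by a Brownian bridge $(z_s)$. Then $dz_s=m_Q(z_s,s)\,ds+dB_s$ for a Brownian motion $B$, and

$$
m_Q(z_s,s)=\mathbb E\Big\{\frac{z_T-z_s}{T-s}\,\Big|\,z_s\Big\}\qquad(s<T).
$$

The function $s\mapsto I_s(Q_s)$ is nondecreasing on $(0,T]$, and

$$
\mathsf{KL}(Q_s\|\gamma_s)=\frac12\int_0^sI_r(Q_r)\,dr .
$$

When the endpoint is $y_T$, the bridge reproduces the joint law of $x$ and $(y_s)_{s\le T}$. In particular, a denoiser for one time can be used at any later time, with the same gain and extra cost $O(d)$.

**(F3) Hypercontractivity** [Nel73]. For standard Gaussian vectors $X,Y$ with correlation $\beta\in[0,1)$, we have $\mathbb E\,U(X)V(Y)\le\|U\|_{1+\beta}\|V\|_{1+\beta}$. Consequently, for an arbitrary pair $(X,Y)$ with $\mathsf{KL}(X\|\gamma_1)<\infty$,

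$$
\mathsf{KL}(Y\|\gamma_1)\le\beta\,\mathsf{KL}(X\|\gamma_1)+(1+\beta)\,\mathbb E\,\mathsf{KL}\big(\mathrm{Law}(Y\mid X)\,\big\|\,\mathsf N(\beta X,(1-\beta^2)I_d)\big).\tag{6}
$$

Indeed, let $U^{1+\beta}$ and $V^{1+\beta}$ be the marginal densities. By (F1), the two marginal divergences sum to at most $1+\beta$ times the joint divergence from the correlated Gaussian pair. The chain rule gives (6).

**(F4) Compactness.** The functional $I_t$ is convex, and its sublevel sets are compact in $L^1(\gamma_t)$. Compactness follows from the compact embedding $W^{1,2}(\gamma_t)\subset L^2(\gamma_t)$ and weak lower semicontinuity of the norm.

## Appendix B. A walk driven by a statistic

Fix $0<h<H$ and put

$$
\alpha=1-h/H,\qquad s_0=h^2/H=h-\alpha h .
$$

Let $g$ be a statistic of range $M$. For $s<h$, define $g_s(w)=\mathbb E\,g(w+W_{h-s})$. Then

$$
\partial_sg_s=-\tfrac12\Delta g_s,\qquad\nabla g_s(w)=\frac{\mathbb E\{g(w+\sqrt{h-s}\,\zeta)\,\zeta\}}{\sqrt{h-s}},\qquad\|\nabla g_s\|\le\frac M{\sqrt{h-s}}.\tag{7}
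$$

The *walk* with input $r$ and terminal time $s_1\in(s_0,h)$ solves

$$
w_{s_0}=\frac hH\,r,\qquad dw_s=\frac{h\,a_s-w_s}{h-s}\,ds+\sqrt{\frac{h+s}{h-s}}\,dB_s,\qquad a_s=\nabla g_s(w_s).\tag{8}
$$

All derivatives of $g_s$ are bounded on $[s_0,s_1]$, so the solution exists and is unique. If $a_s$ is replaced by a constant $a$ on $[s,s']$, the equation is linear and gives

$$
w_{s'}=\rho\,w_s+(1-\rho)\,h\,a+\sqrt{s'-\rho^2s}\;\zeta,\qquad\rho=\frac{h-s'}{h-s}.\tag{9}
$$

**Lemma B.1.** *Fix $\theta\in\mathbb R^d$ and let $r\sim\mathsf N(H\theta,HI_d)$. Set*

$$
\mathcal A=\mathbb E\,g(h\theta+W_h)+\mathbb E\int_{s_0}^{s_1}\Big(\frac12\|a_s\|^2-\frac1\alpha\langle\theta,a_s\rangle\Big)ds .
$$

*Then*

$$
\mathcal A\le\mathbb E\,g_{s_1}(w_{s_1}),\tag{10}
$$

$$
\mathcal A\le\log\mathbb E\exp\Big\{g\Big(\frac{h-s_1}\alpha\,\theta+W_h\Big)\Big\}.\tag{11}
$$

*Proof.* Let $b_s=(h-s)\theta/\alpha$, let $\varphi_s$ be the density of $\gamma_s$, and set

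$$
p_s(w)=e^{g_s(w)}\varphi_s(w-b_s).
$$

Write $\xi=w-b_s$ and $a=\nabla g_s(w)$, so that $\nabla\log p_s=a-\xi/s$. The flux of $p_s$ under (8) is

$$
J_s=\frac{ha-w}{h-s}\,p_s-\frac{h+s}{2(h-s)}\nabla p_s=\Big(\frac a2+\frac\xi{2s}-\frac\theta\alpha\Big)p_s .
$$

Therefore

$$
\frac{\operatorname{div}J_s}{p_s}=\frac{\Delta g_s}2+\frac d{2s}+\frac{\|a\|^2}2-\frac{\|\xi\|^2}{2s^2}-\frac{\langle\theta,a\rangle}\alpha+\frac{\langle\theta,\xi\rangle}{\alpha s}.
$$

On the other hand,

$$
\partial_s\log p_s=-\frac{\Delta g_s}2-\frac d{2s}+\frac{\|\xi\|^2}{2s^2}-\frac{\langle\theta,\xi\rangle}{\alpha s}.
$$

Adding the two gives

$$
\partial_sp_s+\operatorname{div}J_s=V_sp_s,\qquad V_s=\tfrac12\|a\|^2-\tfrac1\alpha\langle\theta,a\rangle .
$$

Let $\chi$ be smooth and bounded, with bounded derivatives. Define

$$
U_s(w)=\mathbb E\Big\{\chi(w_{s_1})\exp\int_s^{s_1}V_\sigma(w_\sigma)\,d\sigma\ \Big|\ w_s=w\Big\}.
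$$

By the Feynman–Kac formula, $\partial_sU_s+\mathcal L_sU_s+V_sU_s=0$, where $\mathcal L_s$ is the generator of (8). The function $U_s$ and its first two spatial derivatives are bounded, while $p_s$ and its derivatives have Gaussian tails. Integration by parts thus shows that $\int U_sp_s$ is constant in $s$.

Since $w_{s_0}\sim\mathsf N(b_{s_0},s_0I_d)$, we obtain

$$
\mathbb E\Big\{\chi(w_{s_1})\exp\Big(g_{s_0}(w_{s_0})+\int_{s_0}^{s_1}V_s(w_s)\,ds\Big)\Big\}=\int\chi\,p_{s_1}.
$$

The exponent has mean $\mathcal A$. For $\chi=e^{-g_{s_1}}$ the right side equals $1$, and Jensen's inequality gives (10). For $\chi=1$ the right side is at most $\mathbb Ee^{g(b_{s_1}+W_h)}$, and Jensen's inequality gives (11). ∎

**Lemma B.2.** *Suppose $g$ has cost $S$ and range $M$, and $\mathbb E\|w_{s_0}\|^2\le R$. The statistic may be random and dependent on $w_{s_0}$. For every $\varepsilon>0$, an algorithm of cost*

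$$
S\cdot\mathrm{poly}\big(d,h,M,R,(h-s_1)^{-1},\varepsilon^{-1}\big)
$$

*computes a point $\tilde w_{s_1}$ and a step function $\tilde a_s$ of norm at most $A=M/\sqrt{h-s_1}$. These can be coupled to the walk, conditionally on $(g,w_{s_0})$, so that*

$$
\mathbb P(\tilde w_{s_1}\ne w_{s_1})+\mathbb E\int_{s_0}^{s_1}\|\tilde a_s-a_s\|^2ds\le\varepsilon .
$$

*Proof.* Take a time grid of mesh $\nu\le1$. At each grid point, estimate the gradient in (7) by averaging $N$ independent evaluations, and project onto the ball of radius $A$. The mean square error is at most $dA^2/N$. Use this value as $\tilde a_s$ until the next grid point, and advance by (9). Let $\tilde w_s$ be the associated continuous process.

Below, $K$ denotes polynomials in $d,h,M,R,(h-s_1)^{-1}$. The process $\tilde w_s/(h-s)$ has drift and diffusion coefficients bounded by $K$. Hence $\mathbb E\|\tilde w_s\|^2\le K$, and increments within a grid interval have second moment at most $K\nu$. Differentiating the Gaussian kernel shows that $(s,w)\mapsto\nabla g_s(w)$ is $K$-Lipschitz. It follows that

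$$
e:=\mathbb E\int_{s_0}^{s_1}\|\tilde a_s-\nabla g_s(\tilde w_s)\|^2ds\le K(\nu+1/N).
$$

By Girsanov's theorem, the expected conditional KL divergence of the path $\tilde w$ from the path $w$ is at most $he/(2(h-s_1))$. By Pinsker's inequality, the paths can be coupled to differ with probability $q\le\sqrt{Ke}$. Under this coupling, $\mathbb E\int\|\tilde a_s-a_s\|^2ds\le e+4A^2hq$. Take $N$ and $1/\nu$ polynomially large. ∎

## Appendix C. Proof of Theorem 2

### C.1 One round

Fix an integer $\ell\ge2$, a number $\tau>0$ and a time $u\ge t$. Put

$$
H=\ell\tau,\qquad h=H-\tau,\qquad s_1=h-\frac h{2\ell}.
$$

In the notation of Appendix B, $\alpha=1/\ell$ and $s_1-s_0=h-s_1=h/(2\ell)$.

A round uses a statistic $f$ for time $u+h$, and a denoiser $\hat m$ for time $u$ with values in the unit ball. Given an observation $y$ for time $u+H$, it proceeds as follows.

1. Draw a Brownian bridge ending at $y$. Let $z$ and $z^0$ be its values at times $u$ and $t$. Set $c=\hat m(z)$.
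2. Run the walk with input $r=y-z-Hc$ and statistic $g(w)=f(z+hc+w)/(12\ell^2)$. Let $\mathcal E=\int_{s_0}^{s_1}\|a_s\|^2ds$.
3. Set $y'=z+hc+w_{s_1}+\sqrt{h-s_1}\,\zeta$.
4. Return an estimate and a number:

$$
\hat x=c+\frac1h\int_{s_0}^{s_1}a_s\,ds,\qquad F^+=f(y')-3\ell^2\mathcal E+\frac h4\big(\phi(z^0)-\|c\|^2\big).
$$

We bound $\mathbb EF^+$ from below on true data, and from above on arbitrary inputs.

**Lemma C.1.** *If $y=y_{u+H}$, then*

$$
\mathbb EF^+\ge\mathbb Ef(y_{u+h})+\frac h4\big(\mathbb E\phi(y_t)-\mathbb E\|c\|^2\big)-6\ell^3h\,\big(G_{u+H}(\hat x)-G_u(\hat m)\big).
$$

*Proof.* Given $(x,z,c)$, the input $r$ has law $\mathsf N(H(x-c),HI_d)$. Apply (10) with $\theta=x-c$ and average. With $\bar a=\int_{s_0}^{s_1}a_s\,ds$, this gives

$$
\frac{\mathbb Ef(y')-\mathbb Ef(y_{u+h})}{12\ell^2}\ge\frac12\mathbb E\mathcal E-\ell\,\mathbb E\langle x-c,\bar a\rangle .
$$

Let $\Gamma=G_{u+H}(\hat x)-G_u(\hat m)$. Expanding the square,

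$$
\Gamma=\frac2h\mathbb E\langle x-c,\bar a\rangle-\frac1{h^2}\mathbb E\|\bar a\|^2 .
$$

By Cauchy–Schwarz, $\|\bar a\|^2\le h\mathcal E/(2\ell)$. Hence $\ell\,\mathbb E\langle x-c,\bar a\rangle\le\ell h\Gamma/2+\mathbb E\mathcal E/4$. Substituting,

$$
\mathbb Ef(y')-3\ell^2\mathbb E\mathcal E\ge\mathbb Ef(y_{u+h})-6\ell^3h\,\Gamma .
$$

Finally, $z^0$ has law $P_t$. ∎

**Lemma C.2.** *If $y\sim Q$ and $\mathsf{KL}(Q\|\gamma_{u+H})<\infty$, then*

$$
\mathbb EF^+-\mathsf{KL}(Q\|\gamma_{u+H})\le\log\mathbb Ee^{f(W_{u+h})}+\frac h4\Big(\Lambda_t(\phi)+\frac1\ell\Big).
$$

*Proof.* Write $D(s)=\mathsf{KL}(Q_s\|\gamma_s)$ and let $Q'$ be the law of $y'$. Set

$$
X=\frac{y-z}{\sqrt H},\qquad Y=\frac{y'-z}{\sqrt h},\qquad\beta=\frac12\sqrt{\frac hH}\le\frac12 .
$$

Condition on $(z,c,X)$. If the force $a_s$ were zero, then (9) with $\rho=1/2$ would give

$$
Y\sim\mathsf N\Big(\beta X+\tfrac12\sqrt h\,c,\ (1-\beta^2)I_d\Big).
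$$

Let $K_1$ be the divergence of the actual conditional law of $Y$ from this Gaussian. By Girsanov's theorem,

$$
K_1\le\frac12\,\mathbb E\Big\{\int_{s_0}^{s_1}\frac{h^2\|a_s\|^2}{(h-s)(h+s)}\,ds\ \Big|\ z,c,X\Big\}\le\ell\,\mathbb E\{\mathcal E\mid z,c,X\}.
$$

Now move the mean of the reference Gaussian to $\beta X$, and put $K_0=h\|c\|^2/(8(1-\beta^2))$. Expanding the ratio of the two Gaussian densities and using (5), the new divergence is at most

$$
K_0+K_1+2\sqrt{K_0K_1}\le(1+1/\ell)K_0+(1+\ell)K_1 .
$$

We have $(1+\beta)K_0\le h\|c\|^2/4$ and $(1+\beta)(1+\ell)\ell\le3\ell^2$. Apply (6) conditionally on $(z,c)$ and average. Since $c$ and $X$ are independent given $z$, and $\|c\|\le1$, convexity of the divergence gives

$$
\mathbb E\,\mathsf{KL}(\mathrm{Law}(Y\mid z)\|\gamma_1)\le\frac12\,\mathbb E\,\mathsf{KL}(\mathrm{Law}(X\mid z)\|\gamma_1)+\frac h4\Big(\mathbb E\|c\|^2+\frac1\ell\Big)+3\ell^2\mathbb E\mathcal E .
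$$

By the chain rule, the expected divergence on the right equals $D(u+H)-D(u)$. By the chain rule and data processing, $\mathsf{KL}(Q'\|\gamma_{u+h})$ is at most $D(u)$ plus the left side. Also, (F2) and $u\ge t$ give $D(u+H)-D(u)\ge hI_t(Q_t)/2$. Together these yield

$$
\mathsf{KL}(Q'\|\gamma_{u+h})\le D(u+H)-\frac h4I_t(Q_t)+\frac h4\Big(\mathbb E\|c\|^2+\frac1\ell\Big)+3\ell^2\mathbb E\mathcal E .
$$

Insert this into the definition of $F^+$:

$$
\mathbb EF^+-D(u+H)\le\big\{\mathbb E_{Q'}f-\mathsf{KL}(Q'\|\gamma_{u+h})\big\}+\frac h4\Big\{\mathbb E_{Q_t}\phi-I_t(Q_t)+\frac1\ell\Big\}.
$$

Now use (F1) and the definition of $\Lambda_t$. ∎

### C.2 Implementing a round

Define the *evidence* of a statistic at time $s$ by

$$
\mathsf D_s(f)=\mathbb Ef(y_s)-\log\mathbb Ee^{f(W_s)} .
$$

By (F1) and (F2),

$$
\mathsf D_s(f)\le\mathsf{KL}(P_s\|\gamma_s)\le s/2 .\tag{12}
$$

Implement the walk by Lemma B.2. In step 4, replace $f$ and $\phi$ by fresh runs of their algorithms. Let $f^+(y)$ be the mean of the resulting number on input $y$.

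If $f$ has range $M_f$, then (7) gives $\mathcal E\le(M_f/12\ell^2)^2$, for both the exact and the implemented walk. Hence $f^+$ has range

$$
M^+=M_f+M_f^2+h(M+1),
$$

whatever accuracy is used.

We need accuracy for two input laws: $P_{u+H}$, and $Q\propto e^{f^+}\gamma_{u+H}$. The latter has divergence at most $2M^+$ from $\gamma_{u+H}$, so (F2) gives $\mathbb E\|y-z\|^2\le2Hd+8HM^+$. In both cases, $\mathbb E\|w_{s_0}\|^2$ has a polynomial bound that does not depend on the accuracy.

All outputs are polynomially bounded. Lemma B.2 therefore approximates $\mathbb EF^+$ under both laws, and $G_{u+H}(\hat x)$, to any inverse polynomial accuracy at polynomial cost. For this choice of $Q$, (F1) gives

$$
\log\mathbb Ee^{f^+(W_{u+H})}=\mathbb E_Qf^+-\mathsf{KL}(Q\|\gamma_{u+H}).
$$

Write $v=\mathbb E\phi(y_t)-\Lambda_t(\phi)$. Combine Lemmas C.1 and C.2, keeping the total implementation error below $h/(4\ell)$. The implemented round satisfies

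$$
\mathsf D_{u+H}(f^+)\ge\mathsf D_{u+h}(f)+\frac h4\Big(v-\mathbb E\|\hat m(y_u)\|^2-\frac2\ell\Big)-6\ell^3h\,\big(G_{u+H}(\hat x)-G_u(\hat m)\big).\tag{13}
$$

Finally, project $\hat x$ onto the unit ball and multiply it by the constant in $[0,1]$ that maximizes its gain. Call the result $\hat m^+$. Neither operation decreases the gain, so (13) holds with $\hat m^+$ in place of $\hat x$. Optimality of the constant gives $\mathbb E\langle x,\hat m^+\rangle\ge\mathbb E\|\hat m^+\|^2$, and thus

$$
\mathbb E\|\hat m^+(y_{u+H})\|^2\le G_{u+H}(\hat m^+)\le1 .\tag{14}
$$

### C.3 Iteration

Take

$$
\ell=\lceil66/\delta^2\rceil,\qquad J=\ell^5,\qquad\tau=\delta t/J,\qquad t_j=t+j\tau .
$$

Start with the denoisers $\hat m_0=\dots=\hat m_{\ell-1}=0$ and the statistic $f^{(\ell-1)}=0$. For $j=\ell,\dots,J$, apply a round with $u=t_{j-\ell}$, $f=f^{(j-1)}$ and $\hat m=\hat m_{j-\ell}$. The times match, since $u+h=t_{j-1}$ and $u+H=t_j$. Call the results $f^{(j)}$ and $\hat m_j$.

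Let $q_j=G_{t_j}(\hat m_j)$ and $q_*=\max_jq_j$. By (13) and (14),

$$
\mathsf D_{t_j}(f^{(j)})-\mathsf D_{t_{j-1}}(f^{(j-1)})\ge\frac h4\Big(v-q_*-\frac2\ell\Big)-6\ell^3h\,(q_j-q_{j-\ell}).
$$

There are $N=J-\ell+1\ge J/2$ rounds. The sum of the differences $q_j-q_{j-\ell}$ telescopes and is at most $\ell$. The initial evidence is zero, and by (12) the final evidence is at most $t_J/2\le t$. Therefore

$$
t\ge\frac{Nh}4\Big(v-q_*-\frac2\ell\Big)-6\ell^4h .
$$

Since $Nh\ge\ell\delta t/4$, we conclude that

$$
v-q_*\le\frac2\ell+\frac{24\ell^4}N+\frac{4t}{Nh}\le\frac2\ell+\frac{48}\ell+\frac{16}{\ell\delta}\le\delta .
$$

Choose $j$ with $q_j=q_*$. By (F2), $\hat m_j$ can be used at time $(1+\delta)t$.

Each round increases the range polynomially. It multiplies the largest cost so far by a polynomial in $d$, $t$ and the ranges, with coefficients depending on $\delta$. The number of rounds depends only on $\delta$. The final cost is thus at most $S(dtM)^{C(\delta)}$. ∎

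## Appendix D. Proofs for Section 3

### D.1 Proof of Theorem 1

Let $K=1/\varepsilon$ and $\mathcal Q=\{Q:I_t(Q)\le2K\}$. By (F4), $\mathcal Q$ is convex and compact, and $I_t$ is lower semicontinuous on it. It contains $P_t$.

Let $\mathcal F$ be the convex hull of the statistics of cost $S$ and range $1$ and their negatives. Define

$$
L(Q,\phi)=I_t(Q)+K(\mathbb E_{P_t}\phi-\mathbb E_Q\phi).
$$

This is convex in $Q$ and affine in $\phi$. Sion's minimax theorem [Sio58] gives

$$
v:=\min_{Q\in\mathcal Q}\sup_{\phi\in\mathcal F}L(Q,\phi)=\sup_{\phi\in\mathcal F}\min_{Q\in\mathcal Q}L(Q,\phi).
$$

Taking $Q=P_t$ shows that $v\le1$. A minimizer $Q$ satisfies

$$
I_t(Q)+K\sup_{\phi\in\mathcal F}|\mathbb E_{P_t}\phi-\mathbb E_Q\phi|=v .
$$

This proves Q1 and shows that $I_t(Q)\le v$.

Choose $\bar\phi\in\mathcal F$ with $\min_{R\in\mathcal Q}L(R,\bar\phi)\ge v-\delta/4$. Draw $N$ statistics independently from the mixture defining $\bar\phi$, and let $\phi_N$ be their average. For each $y$, Hoeffding's lemma gives

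$$
\mathbb E\exp\big(\sqrt N\,|\phi_N(y)-\bar\phi(y)|\big)\le2e^{1/2}.
$$

Every $R\in\mathcal Q$ has $\mathsf{KL}(R\|\gamma_t)\le tK$. By (F1) and Jensen's inequality,

$$
\mathbb E\sup_{R\in\mathcal Q}\mathbb E_R|\phi_N-\bar\phi|\le\frac{tK+2}{\sqrt N}.
$$

Hence, for $N=\mathrm{poly}(t,K,1/\delta)$, some realization satisfies $\min_{R\in\mathcal Q}L(R,\phi_N)\ge v-\delta/2$.

A law outside $\mathcal Q$ does worse than $\gamma_t$ in the supremum defining $\Lambda_t(K\phi_N)$. Therefore

$$
\mathbb E_{P_t}[K\phi_N]-\Lambda_t(K\phi_N)=\min_{R\in\mathcal Q}L(R,\phi_N)\ge I_t(Q)-\delta/2 .
$$

The statistic $K\phi_N$ has cost $O(NS)$ and range $K$. Theorem 2 with parameter $\delta/2$ gives Q2 and Q3. ∎

### D.2 Proof of Proposition 3.1

Given $y$, draw the value $z$ at time $u$ of a bridge ending at $y$ at time $t$. Compute

$$
\psi=2\Big\langle\hat m(z),\frac{y-z}{t-u}\Big\rangle-\|\hat m(z)\|^2 .
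$$

Under $P_t$, the mean of $\psi$ is $G_u(\hat m)$. Under $Q$, by (F2), it is

$$
I_u(Q_u)-\mathbb E_{Q_u}\|\hat m-m_Q(\cdot,u)\|^2,
$$

and $I_u(Q_u)\le I_t(Q)$.

Both laws have Fisher information at most $1$. So (F2) gives $\mathbb E\|y-z\|^2\le2(t-u)^2+2(t-u)d$, and hence $\mathbb E\psi^2\le Cd/\delta$, under both. Clipping $\psi$ to $[-M,M]$ changes each mean by at most $Cd/(\delta M)$. The clipped means differ by at most $M\varepsilon$. Take $M=\sqrt{d/(\delta\varepsilon)}$. ∎

### D.3 Proofs of Corollaries 3.2 and 3.3

Monotonicity follows from (F2). Projection onto the unit ball does not increase the MSE, so the upper bound on $\mathsf{mmse}_{\rm quiet}$ follows from Proposition 3.1. Laws with Fisher information above $1$ contribute negative values and can be ignored.

For the lower bound, fix $\delta$. Apply Theorem 1 at time $\lambda t$ with $S=d^j$ and $\varepsilon=d^{-j}$, obtaining laws $Q_{d,j}$. For fixed $j$ the associated denoisers have polynomial cost. Hence

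$$
\limsup_{d\to\infty}\big\{\mathbb E\|x\|^2-I_{\lambda t}(Q_{d,j})\big\}\ge\mathsf{mmse}_{\rm poly}((1+\delta)\lambda)-\delta .
$$

Choose $d_1<d_2<\cdots$ so that, at $d=d_j$, the expression in braces is at least the right side minus $1/j$. Use $Q_{d,j}$ for $d_j\le d<d_{j+1}$. This sequence is computationally indistinguishable from $P_{\lambda t}$ and satisfies the same bound. Letting $\delta\to0$ proves Corollary 3.2.

For Corollary 3.3, assume the conjecture and apply Theorem 1 with $S=d^j$, $\varepsilon=d^{-j}$ and slack $1/j$. For each large fixed $j$, the resulting laws have $I_t\le1/j+o(1)$. Let $j$ grow slowly with $d$. The converse follows from Proposition 3.1.

Finally, (F2) represents $Q$ as the law of $B_t+ta$, where $a=t^{-1}\int_0^tm_Q(z_s,s)\,ds$. It also gives $\mathbb E\|a\|^2\le I_t(Q)$. ∎

## Appendix E. Proof of Theorem 3

Put $u=t-h$, $H=T-u$ and $\alpha=1-h/H$. Given $y_T$, draw $z=y_u$ by a bridge. Run the walk with input $y_T-z$ and statistic $g=f(z+\cdot)$. Return

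$$
\hat x=\frac1h\int_{s_0}^{s_1}a_s\,ds .
$$

This procedure does not depend on $\mu$.

Let $Z(z)=\mathbb Ee^{f(z+W_h)}$. The gradient of $\log Z$ is $1/h$ times the mean of a tilt of $\gamma_h$ whose divergence is at most $2M$. By (5), $\log Z$ is $2\sqrt{M/h}$-Lipschitz.

Cauchy–Schwarz gives $\|\hat x\|^2\le(\alpha/h)\int\|a_s\|^2ds$. Apply (11) with $\theta=x$, conditionally on $(x,z)$, and average:

$$
G_T(\hat x)\ge\frac{2\alpha}h\big\{\mathbb Ef(y_t)-\mathbb E\log Z(y_u)\big\}-4(h-s_1)\sqrt{M/h^3}.\tag{15}
$$

Write $D(s)=\mathsf{KL}(P_s\|\gamma_s)$ and $\eta=\mathsf{KL}(P_t\|\pi_f)$. By the definition of $\pi_f$ and by (F1),

$$
\begin{aligned}
\mathbb Ef(y_t)&=D(t)-\eta+\log\mathbb Ee^{f(W_t)},\\
\mathbb E\log Z(y_u)&\le D(u)+\log\mathbb Ee^{f(W_t)} .
\end{aligned}
$$

By (F2), $D(t)-D(u)\ge hI_u(P_u)/2$. The first term on the right of (15) is therefore at least

$$
\alpha\Big(I_u(P_u)-\frac{2\eta}h\Big)\ge I_u(P_u)-\frac{2\eta}h-\frac h{T-t}.
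$$

Choose $h-s_1$ inverse polynomially small, so that the error term in (15) is at most $\varepsilon/2$. Implement the walk by Lemma B.2 with a further loss of $\varepsilon/2$. The claim follows from (2). ∎

## Appendix F. Proof of Theorem 4

We may assume $b\le\sqrt t$, since otherwise the zero estimator suffices. Put

$$
M=t/\sqrt p,\qquad s_1=t/(1+\sqrt p),\qquad F(w)=M\big(1-\mathsf C(w/\sqrt t)\big).
$$

Let $f_s(w)=\mathbb EF(w+W_{t-s})$. Reconstruct the path $(y_s)$ by a bridge, and solve

$$
dz_s=dy_s-a_s\,ds,\qquad a_s=\nabla f_s(z_s),\qquad z_0=0 .
$$

Return $\hat x=s_1^{-1}\int_0^{s_1}a_s\,ds$.

Fix $x\in\mathcal X$. Let $L=\mathbb E\int_0^{s_1}\|x-a_s\|^2ds$, which is finite by (7). Set $z'=z_{s_1}+\sqrt{t-s_1}\,\zeta$ and $X=\langle x,z'\rangle$. Itô's formula gives

$$
\mathbb EF(z')=\mathbb EF(W_t)+\mathbb E\int_0^{s_1}\langle a_s,x-a_s\rangle\,ds .
$$

Also, $\mathbb EX=\mathbb E\int_0^{s_1}\langle x,x-a_s\rangle\,ds$. Subtracting,

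$$
L=\mathbb E\{X-F(z')\}+\mathbb EF(W_t).
$$

Soundness of the certificate implies

$$
X-F(z')\le b\sqrt t+(X-M)_+\le b\sqrt t+\frac{X^2}{4M}.
$$

Moreover, $\mathbb EF(W_t)\le Mp$, and $\mathbb EX^2\le2tL+2t$ by Cauchy–Schwarz. Hence

$$
L\le b\sqrt t+t\sqrt p+\tfrac12\sqrt p\,(L+1).
$$

This first gives $L\le5t$, and then $L\le b\sqrt t+4t\sqrt p$. By Jensen's inequality,

$$
\mathbb E\|\hat x-x\|^2\le L/s_1\le b/\sqrt t+9\sqrt p .
$$

To implement the estimator, freeze a Monte Carlo estimate of $a_s$ on a time grid. This uses only the grid values of $y$. For fixed $x$, the process solves $dz_s=(x-a_s)\,ds+dW_s$, with bounded drift and unit diffusion coefficient. The proof of Lemma B.2 therefore applies, uniformly over $\|x\|\le1$. It changes the MSE by at most $\sqrt p$ at cost $S\cdot\mathrm{poly}(d,t,1/p)$. ∎
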